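# THE LONGEST RUNS OF THE HUNGARIAN METHOD AND THE FACES THEY CROSS

Claude

*Autonomous unpublished manuscript*

Each step of the Hungarian method crosses a face of the dual transportation polyhedron. We ask how late in a run a face of given dimension can be crossed. Suppose that the starting matrix has a zero in every row and column, and that ties between minimal coverings are broken by a fixed linear rule, such as the usual labelling procedure. Then, on $n\times n$ transportation problems, step $k$ can cross a face of dimension $d$, $1\le d<n$, if and only if $k\le 3\cdot2^{n-d-1}-2$. The longest runs therefore have exactly $3\cdot2^{n-2}-2$ steps, and we show that all of them follow edges only. If ties may be broken arbitrarily, there is no bound in terms of $n$.

## 1. Introduction

The Hungarian method of Kuhn [6], extended to transportation problems in [4, 7], alternates between covering the zeros of a matrix and reducing the matrix. With the labelling procedure it solves an $n\times n$ assignment problem in $O(n^2)$ steps. For general supplies and demands it is exponential. Zadeh [12] gave a network with $n$ sources and $n$ sinks which needs $2^n+2^{n-2}-2$ augmentations, and later lower bounds build on this example (see [2, 10]). The usual upper bounds depend on the numerical data [4, 8]. The only others known to us come from counting coverings or vertices, and they grow like $4^n$.

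Schmid [11] interpreted the method as steepest descent in the polyhedron of dual feasible solutions. He showed that a step crosses a face whose dimension is one less than the *covering number* of the covering used. He suggested that the freedom to leave the edges makes the method superior to the simplex algorithm. This leads to a question which does not seem to have been asked: for how long can the method keep crossing large faces?

We answer it for Schmid's starting matrices, which have a zero in every row and column, and for linear tie-breaking rules (Section 2). On $n\times n$ problems the last step which can cross a face of dimension $d$ is step $3\cdot2^{n-d-1}-2$. The case $d=1$ gives the exact worst case of the method, and a run which crosses a face of dimension $d\ge2$ falls short of it by at least $2^{d-2}$ steps. The answer is also exact for $n\times(n+1)$ problems and for problems with at most three rows. For general $m\times n$ problems our bounds do not meet, but they show that the number of steps is at most $(m+n)^{3/2}$ times the square root of the largest possible number of vertices.

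Two ideas are borrowed. The construction in Section 5 adapts Zadeh's device of running a smaller problem forwards and then backwards. The upper bound encodes the layers of a graph by a binary word and uses the shorter of two such words. Layers of this kind were used for mean-payoff games by Gurvich, Karzanov and Khachiyan [5]. Dorfman, Kaplan and Zwick [3] and Ohlmann [9] used a two-sided binary encoding to bound the iterations of game algorithms by $O(2^{N/2})$ for $N$ vertices. Here we find such layers in minimal coverings, relate them to the covering number, and make the count exact.

## 2. Runs of the Hungarian method

Let $a_1,\dots,a_m$ and $b_1,\dots,b_n$, the *margins*, be positive integers with the same sum $r$. Let $C=(c_{ij})$ be a nonnegative integer $m\times n$ matrix. As in [11], we write the feasible solutions of the dual transportation problem as the nonnegative matrices $(c_{ij}-u_i-v_j)$. They form a polyhedron with at most $\binom{m+n-2}{m-1}$ vertices, and this number is attained for generic $C$ [1].

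Rows and columns are called *lines*. The letter $i$ always denotes a row and $j$ a column. The zeros of a matrix are the edges of a bipartite graph on the lines. The matrix is *non-isolated* if every line contains a zero, and *connected* if this graph is connected.

A set $S$ of lines, with complement $T$, is *closed* for a matrix $A$ if $i\in S$ and $A(i,j)=0$ imply $j\in S$. This says that the rows of $T$ and the columns of $S$ cover all zeros, and we identify this covering with $S$. Its *capacity* is

$$\kappa(S)=\sum_{i\in T}a_i+\sum_{j\in S}b_j=\sum_i a_i-w(S),\qquad\text{where}\quad w(S)=\sum_{i\in S}a_i-\sum_{j\in S}b_j. \tag{2.1}$$

A *minimal covering* is a closed set of least capacity. With $\chi_S$ the indicator function of $S$, put $Z_S(i,j)=\chi_S(j)-\chi_S(i)$.

A *run* starts with $A_0=C$. If the least capacity for $A_{k-1}$ is $r$, then $A_{k-1}$ is optimal and the run stops. Otherwise *step* $k$ chooses a minimal covering $S_k$, with complement $T_k$, and forms

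$$A_k=A_{k-1}+\alpha_kZ_{S_k},\qquad \alpha_k=\min\{A_{k-1}(i,j): i\in S_k,\ j\in T_k\}.$$

The nonnegative integer $\sum a_ib_jA_k(i,j)$ decreases in each step, so the run is finite. Its number of steps is denoted by $s$. The definition makes sense for every $C$, and we shall say so whenever $C$ is assumed non-isolated.

Let $G_k$ be the graph of the positions in which both $A_{k-1}$ and $A_k$ vanish. Its edges are the zeros of $A_{k-1}$ with both ends in $S_k$ or both ends in $T_k$. The number $\mu_k$ of components of $G_k$ is the covering number. We use the following result [11, Theorem 5.1]: *if $C$ is non-isolated, step $k$ crosses a face of dimension $\mu_k-1$.*

Fix an integer $\eta_v$ for each line $v$, such that different sets of lines have different sums. The corresponding *linear rule* chooses the minimal covering with the largest sum. The labelling procedure of [4] finds the minimal covering contained in all others, so it is a linear rule with all $\eta_v<0$. Lexicographic choices are linear rules as well.

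Transposing the problem turns a run into a run, interchanges $S_k$ and $T_k$, and turns a linear rule into a linear rule.

A *plan* is a nonnegative matrix $X=(x_{ij})$ whose line sums do not exceed the margins. Its total is denoted by $|X|$. The *remainder* $\delta_v$ of a line $v$ is its margin minus its sum, and $v$ is *unsaturated* if $\delta_v>0$. The *support* of $X$ is the graph on all lines whose edges are the positive entries. We call $X$ a plan *on* $A$ if its support consists of zeros of $A$. If moreover $S$ is closed for $A$, then

$$\kappa(S)-|X|=\sum_{i\in T}\delta_i+\sum_{j\in S}\delta_j+\sum_{i\in T,\ j\in S}x_{ij}. \tag{2.2}$$

We need two facts from [4], valid for all positive rational margins, whether or not their sums agree. The largest total of a plan on $A$ equals the least capacity of a closed set. Every plan on $A$ can be changed, by augmenting paths, into one of largest total without increasing any remainder.

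## 3. The layers of a step

Put $t_k=\alpha_1+\dots+\alpha_k$ and $\pi_k(v)=\sum_{l\le k}\alpha_l\chi_{S_l}(v)$. Then

$$A_k(i,j)=c_{ij}-\pi_k(i)+\pi_k(j),\qquad 0\le\pi_k(v)\le t_k. \tag{3.1}$$

The lines with $\pi_k(v)=t_k$ and those with $\pi_k(v)=0$ form the sets

$$K_k=S_1\cap\dots\cap S_k,\qquad L_k=T_1\cap\dots\cap T_k.$$

The first lemma is the familiar invariant of the primal-dual method.

**Lemma 3.1.** *For every run there are plans $X_1,\dots,X_{s+1}$, with nonincreasing remainders, such that $X_k$ has largest total among the plans on $A_{k-1}$. For $k\le s$ the support of $X_k$ lies in $G_k$, its unsaturated rows lie in $K_k$, and its unsaturated columns lie in $L_k$. The same holds with respect to any other positive rational margins for which all the $S_k$ are minimal coverings.*

**Proof.** Suppose that $X_k$ has largest total on $A_{k-1}$. Then the right side of (2.2) vanishes for $S_k$. Hence the support of $X_k$ lies in $G_k$, its unsaturated rows lie in $S_k$, and its unsaturated columns lie in $T_k$. In particular $X_k$ is a plan on $A_k$, and we obtain $X_{k+1}$ from it by augmenting paths. A line which is unsaturated in $X_k$ is then unsaturated in all earlier plans, and the assertion follows. ∎

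**Lemma 3.2.** *Let $l\le k$ and $D=S_l\cap\dots\cap S_k$. Suppose that*

(a) *$i\in D$ and $A_{l-1}(i,j)=0$, or*

(b) *$j\in D$ and $A_k(i,j)=0$.*

*Then $i,j\in D$, and $(i,j)$ is an edge of each of $G_l,\dots,G_k$.*

**Proof.** During the steps $l,\dots,k$ the entry $(i,j)$ cannot increase in case (a) and cannot decrease in case (b). Being nonnegative, it is zero throughout. So $i$ and $j$ lie on the same side in each of these steps. ∎

**Lemma 3.3.** *Let the run follow a linear rule. Every component of $G_k$ in $S_k$ contains a row of $K_k$, and every component in $T_k$ contains a column of $L_k$. If $C$ is non-isolated, the former components also contain a column of $K_k$, and the latter a row of $L_k$.*

**Proof.** By transposition it suffices to consider a component $Q\subseteq S_k$. Choose a rational $\varepsilon>0$ with $\varepsilon\sum|\eta_v|<1$. Pass to the margins $a_i+\varepsilon\eta_i$ and $b_j-\varepsilon\eta_j$, and let $w'$ be the corresponding function in (2.1). For these margins each $S_l$ is the only minimal covering of $A_{l-1}$. Since $S_k\setminus Q$ is closed for $A_{k-1}$, we have $w'(Q)>0$.

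Take $X_k$ from Lemma 3.1 for the new margins. Its support lies in $G_k$, so $w'(Q)$ is the sum of the remainders of the rows of $Q$ minus that of the columns of $Q$. Hence $Q$ contains an unsaturated row $i$, and $i\in K_k$.

If $c_{ij}=0$ for some $j$, then Lemma 3.2(a) gives $j\in K_k\cap Q$. ∎

For the rest of this section the run follows a linear rule. Let $B_0(k)$ be the set of rows of $K_k$. Let $B_\nu(k)$ be the set of lines at distance $\nu$ from $B_0(k)$ in $G_k$. We call these sets the *layers* of step $k$. They consist alternately of rows and of columns, and by Lemma 3.3 they partition $S_k$.

**Lemma 3.4.** *The layer $B_1(k)$ contains all columns of $K_k$. If it contains no other column, all later layers are empty.*

**Proof.** A column of $K_k$ has a neighbour in $G_k$, since its component contains a row. By Lemma 3.2(b) all its neighbours lie in $B_0(k)$. Both assertions follow. ∎

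We shall now see that a step is determined by the sizes of its layers.

**Lemma 3.5.** *If $l<k$, then $|B_\nu(l)|\ne|B_\nu(k)|$ for some $\nu$.*

**Proof.** Assume that all sizes agree, and put $D=S_l\cap\dots\cap S_k$. We show by induction on $\nu$ that $B_\nu(l)=B_\nu(k)\subseteq D$. For $\nu=0$ this follows from $K_k\subseteq K_l$ and $K_k\subseteq D$. Suppose that it holds up to $\nu$.

Let $\nu$ be even. A column of $B_{\nu+1}(l)$ is joined in $G_l$ to a row of $B_\nu(l)$. By Lemma 3.2(a) it lies in $D$ and is joined to the same row in $G_k$. It belongs to no earlier layer of step $k$, since the earlier layers of the two steps coincide. Thus $B_{\nu+1}(l)\subseteq B_{\nu+1}(k)\cap D$.

If $\nu$ is odd, Lemma 3.2(b) gives in the same way $B_{\nu+1}(k)\subseteq B_{\nu+1}(l)\cap D$. In both cases equality of the sizes completes the induction.

It follows that $S_l=S_k=D$. Step $l$ creates a zero $A_l(i,j)=0$ with $i\in S_l$ and $j\notin S_l$. Lemma 3.2(a), applied to the steps $l+1,\dots,k$, gives $j\in S_k$. This is a contradiction. ∎

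## 4. The upper bound

For integers $M,N\ge0$ put

$$U(M,N)=\sum_{p=0}^M\sum_{q=0}^N\min\left\{\binom{p+q}{p},\ \binom{M+N-p-q}{M-p}\right\},\qquad h(N)=\sum_{\nu=0}^N2^{\min\{\nu,\,N-\nu\}}.$$

Both functions increase with their arguments, and

$$h(2g)=3\cdot2^g-2,\qquad h(2g+1)=4\cdot2^g-2. \tag{4.1}$$

**Theorem 4.1.** *Let the run follow a linear rule. If exactly $M$ rows and $N$ columns lie outside $K_k\cup L_k$, then*

$$k\le U(M,N)\le h(M+N).$$

**Proof.** Let $K_k$ have $p_0$ rows and $q_0$ columns. To each step $l\le k$ we assign the binary word

$$\omega_l=0^{|B_0(l)|-p_0}\;1^{|B_1(l)|-q_0}\;0^{|B_2(l)|}\;1^{|B_3(l)|}\cdots, \tag{4.2}$$

where the exponents denote repetition. They are nonnegative by $K_k\subseteq K_l$ and Lemma 3.4. If the second exponent is zero, then by the same lemma so are all later ones. Also, an empty layer is followed by empty layers only. Hence the sizes of the layers can be read off from $\omega_l$. By Lemma 3.5 the words $\omega_1,\dots,\omega_k$ are distinct.

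We have $K_k\subseteq S_l$ and $L_k\subseteq T_l$. Suppose that $S_l$ contains $p$ of the remaining $M$ rows and $q$ of the remaining $N$ columns. Then $\omega_l$ has $p$ zeros and $q$ ones, so at most $\binom{p+q}{p}$ of the first $k$ steps are of this kind. In each of them $T_l$ contains $M-p$ of these rows and $N-q$ of these columns. By transposition their number is also at most $\binom{M+N-p-q}{M-p}$. Summation gives $k\le U(M,N)$.

For fixed $p+q=\nu$ the first binomial coefficients add up to at most $2^\nu$, and the second to at most $2^{M+N-\nu}$. This gives the other inequality. ∎

The covering number now enters through Lemma 3.3.

**Theorem 4.2.** *Let $C$ be non-isolated and let the run follow a linear rule. If step $k$ crosses a face of dimension $d$, then $1\le d<\min\{m,n\}$ and*

$$k\le U(m-d-1,\,n-d-1)\le h(m+n-2d-2).$$

**Proof.** The graph $G_k$ has $d+1$ components. There are at least two, since $S_k$ and $T_k$ are not empty. Each of them contains a row and a column of $K_k\cup L_k$. Hence $M\le m-d-1$ and $N\le n-d-1$ in Theorem 4.1. ∎

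**Corollary 4.3.** *For every $C$, a run which follows a linear rule has at most $h(m+n-2)$ steps, and at most*

$$(m+n)^{3/2}\binom{m+n-2}{m-1}^{1/2}$$

*steps.*

**Proof.** By Lemma 3.3, $K_s$ contains a row and $L_s$ contains a column. So $s\le U(M,N)\le h(M+N)$ with $M=m-1$ and $N=n-1$.

Now bound each minimum in $U(M,N)$ by the geometric mean. For fixed $p+q$ the products of the two binomial coefficients add up to $\binom{M+N}{M}$, by Vandermonde's identity. There are at most $m+n$ such products, and at most $m+n$ values of $p+q$. The Cauchy–Schwarz inequality gives the second bound. ∎

## 5. Construction of long runs

We shall certify every step by a plan.

**Lemma 5.1.** *Let $S$ be closed for $A$, and let $X$ be a plan on $A$ whose support has no edge between $S$ and $T$. Suppose that the unsaturated rows lie in $S$, that the unsaturated columns lie in $T$, and that every component of the support contains an unsaturated line. Then $S$ is the only minimal covering of $A$, and $\kappa(S)=|X|$.*

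**Proof.** By (2.2) we have $\kappa(S)=|X|$, so $S$ is minimal. The right side of (2.2) then vanishes for every minimal covering $S'$. Hence $S'$ is a union of components of the support which contains all unsaturated rows and no unsaturated column. So $S'=S$. ∎

Consider a problem with $r=s$, together with sets of lines $S_1,\dots,S_s$ and plans $X_1,\dots,X_{s+1}$. Put $A_k=C+Z_{S_1}+\dots+Z_{S_k}$, and define $G_k$, $K_k$, $L_k$ and $\pi_k$ as before, with all $\alpha_k=1$. We call these data a *ladder of length $s$* if the following conditions hold.

(L1) All $A_k$ are nonnegative, and $|X_k|=k-1$ for all $k$.

(L2) For $k\le s$ the support of $X_k$ lies in $G_k$, and each of its components contains an unsaturated line. The unsaturated rows lie in $K_k$ and the unsaturated columns in $L_k$.

(L3) $X_{s+1}$ is a plan on $A_s$ with connected support.

**Lemma 5.2.** *In a ladder, $S_k$ is the only minimal covering of $A_{k-1}$, and $A_0,\dots,A_s$ is the only run.*

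**Proof.** Since $A_k\ge0$, the set $S_k$ is closed for $A_{k-1}$ and $\alpha_k\ge1$. By Lemma 5.1 it is the only minimal covering, and its capacity is $k-1$. If $\alpha_k>1$, then $S_k$ would be closed for $A_k$. This contradicts (2.2), because $X_{k+1}$ is a plan on $A_k$ with total $k$. Finally $A_s$ is optimal, since $|X_{s+1}|=r$. ∎

A $1\times n$ ladder of length $n$ is given by

$$C=(1,2,\dots,n),\qquad a_1=n,\qquad b_1=\dots=b_n=1. \tag{5.1}$$

Here $S_k$ consists of the row and the first $k-1$ columns, and $X_k$ has ones in these columns and zeros elsewhere.

**Lemma 5.3.** *From an $m\times n$ ladder of length $s$ one obtains an $(m+1)\times(n+1)$ ladder of length $2s+2$.*

**Proof.** Let $V$ be the set of old lines. Let $i^*$ be a row which is unsaturated in $X_s$, so that $i^*\in K_s$. Add a row $\rho$ and a column $\gamma$, with entries

$$c_{\rho j}=c_{i\gamma}=s+1\quad(i,j\in V),\qquad c_{\rho\gamma}=2s+2.$$

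Increase $a_{i^*}$ by 1, and put $a_\rho=s+1$ and $b_\gamma=s+2$. Both margins now add up to $2s+2$. The new sets $S'_1,\dots,S'_{2s+2}$ are obtained by adjoining $\rho$ to each of

$$S_1,\ \dots,\ S_s,\ V,\ \emptyset,\ T_s,\ \dots,\ T_1,$$

where complements are taken in $V$. Thus $\rho$ lies in all new sets and $\gamma$ in none. Since $Z_{T_k}=-Z_{S_k}$ on the old block, the new matrices are as follows, for $0\le k\le s$.

| matrix | old block | entry $(i,\gamma)$ | entry $(\rho,j)$ | entry $(\rho,\gamma)$ |
|---|---|---|---|---|
| $A'_k$ | $A_k$ | $s+1-\pi_k(i)$ | $s+1-k+\pi_k(j)$ | $2s+2-k$ |
| $A'_{s+1}$ | $A_s$ | $s-\pi_s(i)$ | $1+\pi_s(j)$ | $s+1$ |
| $A'_{2s+2-k}$ | $A_k$ | $k-\pi_k(i)$ | $\pi_k(j)$ | $k$ |

They are nonnegative because $0\le\pi_k\le k$. It remains to define the plans.

*Steps $1,\dots,s+1$.* Let $X'_k$ be $X_k$, extended by zeros. The unsaturated lines are those of $X_k$, together with $i^*$, $\rho$ and $\gamma$. For $k\le s$, condition (L2) is inherited. For $k=s+1$ the components of the support are $V$, $\{\rho\}$ and $\{\gamma\}$, by (L3). The row $i^*$ lies in all of $S'_1,\dots,S'_{s+1}$, so (L2) holds again.

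*Step $s+2$.* Add to $X'_{s+1}$ an entry 1 in position $(i^*,\gamma)$. Both $A'_{s+1}$ and $A'_{s+2}$ vanish there, since $\pi_s(i^*)=s$. The components of the support are $V\cup\{\gamma\}$ and $\{\rho\}$. The unsaturated lines are $\gamma$ and $\rho$.

*Step $2s+3-k$, for $k=s,\dots,1$.* Start from $X_k$ and use the new margins. Put the remainder of each old row $i$ in position $(i,\gamma)$, and that of each old column $j$ in position $(\rho,j)$. The new positive entries have $i\in K_k$ or $j\in L_k$. By the last row of the table they are edges of $G'_{2s+3-k}$.

Row $\rho$ now has sum $s-k+1<a_\rho$, and column $\gamma$ has sum $s-k+2<b_\gamma$. So the total is $2s+2-k$, and the unsaturated lines are exactly $\rho$ and $\gamma$. By (L2) for $X_k$, every old component has been joined to one of them.

*The last plan.* Since $X_1=0$, the plan $X'_{2s+2}$ joins every old row to $\gamma$ and every old column to $\rho$. Add an entry 1 in position $(\rho,\gamma)$. The result has total $2s+2$ and connected support. It is a plan on $A'_{2s+2}$, whose new row and column vanish. ∎

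A ladder need not be non-isolated. We repair this by adding a border, which also fixes the covering number.

**Theorem 5.4.** *Let $1\le d<m\le n$ and $s=(n-m+3)2^{m-d-1}-2$. There is an $m\times n$ problem with a non-isolated matrix whose first $s$ steps all have a unique minimal covering and all cross faces of dimension $d$. For $d=1$ the matrix is connected.*

**Proof.** Start with the $1\times(n-m+1)$ ladder (5.1) and apply Lemma 5.3 $m-d-1$ times. Each application doubles the quantity "length plus 2". We obtain an $(m-d)\times(n-d)$ ladder of length $s$. Choose a row $i^*\in K_s$ and a column $j^*\in L_s$; they exist by (L2).

Add rows $\rho_0,\dots,\rho_{d-1}$ and columns $\gamma_0,\dots,\gamma_{d-1}$. Put zeros in the positions $(i,\gamma_0)$ and $(\rho_0,j)$ for all old $i$ and $j$, and in all positions $(\rho_\nu,\gamma_\nu)$. Put $s+1$ in the other new positions. The new matrix is non-isolated, and it is connected if $d=1$.

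Give the rows $\rho_1,\dots,\rho_{d-1}$ margin 2 and the other new lines margin 1. Increase $a_{i^*}$ by 1 and $b_{j^*}$ by $d$. Both margins now add up to $s+2d$.

Let $\hat S_k$ consist of $S_k$ and all new lines except $\rho_0$. Adding $Z_{\hat S_1},\dots,Z_{\hat S_k}$, where $k\le s$, gives a matrix $\hat A_k$ with old block $A_k$ and

$$\hat A_k(i,\gamma_0)=k-\pi_k(i),\qquad \hat A_k(\rho_0,j)=\pi_k(j),\qquad \hat A_k(\rho_0,\gamma_0)=k.$$

The entries $(\rho_\nu,\gamma_\nu)$ with $\nu\ge1$ stay zero, and all other new entries stay positive. So $\hat A_k\ge0$, and $\hat S_k$ is closed for $\hat A_{k-1}$.

Extend $X_k$ by entries 1 in the positions $(i^*,\gamma_0)$, $(\rho_0,j^*)$ and $(\rho_\nu,\gamma_\nu)$, $\nu\ge1$. No old remainder decreases, and only that of $j^*$ can increase. The unsaturated new lines are $\rho_1,\dots,\rho_{d-1}$. Hence Lemma 5.1 applies, and $\hat S_k$ is the only minimal covering of $\hat A_{k-1}$. The step has length 1, because by Lemma 5.2 this length creates a zero in the old block.

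By (L2) every component of $G_k$ in $S_k$ contains a row of $K_k$, and this row is joined to $\gamma_0$ throughout the step. Likewise every component in $T_k$ is joined to $\rho_0$. The components of the new graph are therefore $S_k\cup\{\gamma_0\}$, $T_k\cup\{\rho_0\}$ and the $d-1$ pairs $\{\rho_\nu,\gamma_\nu\}$. So the covering number is $d+1$. ∎

Theorems 4.2 and 5.4 together give the main result.

**Theorem 5.5.** *Let $1\le d<m\le n$, and suppose that $n\le m+1$ or $d\ge m-2$. Fix a linear rule. There is an $m\times n$ problem with a non-isolated matrix whose $k$-th step crosses a face of dimension $d$ if and only if*

$$k\le(n-m+3)\,2^{m-d-1}-2.$$

*In particular, for $n\ge2$ the longest runs from non-isolated $n\times n$ matrices have exactly $3\cdot2^{n-2}-2$ steps.*

**Proof.** Sufficiency is Theorem 5.4. For $n\le m+1$ the stated bound equals $h(m+n-2d-2)$, by (4.1). For $d\ge m-2$ it equals $U(m-d-1,n-d-1)$, since $U(0,N)=N+1$ and $U(1,N)=2N+2$. So necessity follows from Theorem 4.2. The last assertion is the case $d=1$, as the bound decreases with $d$. ∎

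For example, the construction gives the following $4\times4$ problem with the largest possible number of ten steps:

$$C=\begin{pmatrix}1&2&5&0\\2&4&5&0\\5&5&10&0\\0&0&0&0\end{pmatrix},\qquad a=(2,3,6,1),\qquad b=(1,3,7,1).$$

## 6. The choice of the covering

Some restriction on the breaking of ties is necessary. It does not help to prefer the largest face.

**Remark 6.1.** Let $\lambda$ be a positive integer, $a=(2,1,1,1)$, $b=(1,1,1,2)$ and

$$C=\begin{pmatrix}0&\lambda&\lambda&\lambda\\ \lambda&0&0&\lambda\\ \lambda&1&0&\lambda\\ \lambda&\lambda&\lambda&0\end{pmatrix}.$$

There are three minimal coverings. They consist of the rows and columns with indices in $\{1\}$, in $\{1,3\}$ and in $\{1,2,3\}$, and their covering numbers are 3, 4 and 3.

The first reaches the optimum in one step. The second gives a step of length 1 which interchanges the entries $(2,3)$ and $(3,2)$. The situation then repeats, with the indices 2 and 3 interchanged, as long as the ten entries which started at $\lambda$ are positive. These fall by at most 1 in each step. So the rule "take a minimal covering of largest covering number" needs at least $\lambda$ steps on a $4\times4$ problem.

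The number of different capacities in a run is nevertheless bounded for every choice. For $0\le\theta\le r$ let $\Phi(\theta)$ be the least cost $\sum c_{ij}x_{ij}$ of a plan with total $\theta$. This function is convex and piecewise linear.

**Theorem 6.2.** (a) *If $m,n\ge2$ and $C$ is non-isolated, at most $h(m+n-4)$ different capacities $\kappa(S_k)$ occur in a run, however the minimal coverings are chosen.*

(b) *For every $C$ the function $\Phi$ has at most $h(m+n-2)$ linear pieces. This number is attained whenever $|m-n|\le1$.*

**Proof.** Take any run and the plans of Lemma 3.1. By (3.1), every plan $X$ satisfies

$$\sum_{i,j}(c_{ij}-t_k)x_{ij}=\sum_{i,j}A_k(i,j)x_{ij}-\sum_i\bigl(t_k-\pi_k(i)\bigr)\sum_jx_{ij}-\sum_j\pi_k(j)\sum_ix_{ij}.$$

Both $X_k$ and $X_{k+1}$ are plans on $A_k$. Both saturate the rows outside $K_k$ and the columns outside $L_k$. So both minimize this expression, and $\Phi$ has slope $t_k$ between $|X_k|$ and $|X_{k+1}|$.

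Moreover $\Phi$ vanishes up to $|X_1|$, and $0<t_1<\dots<t_s$, and $|X_k|<|X_{s+1}|=r$ for $k\le s$. Hence the capacities $\kappa(S_k)=|X_k|$ are, apart from repetitions, the left endpoints of the pieces of $\Phi$ with positive slope. This set does not depend on the choices made. We may therefore use a linear rule, and (a) follows from Theorem 4.2.

Adding 1 to all entries of $C$ makes all slopes positive without changing the number of pieces. So the bound in (b) follows from Corollary 4.3. A ladder of length $s$ has $s$ different capacities. For $|m-n|\le1$, Lemma 5.3 and (5.1) provide, after a transposition if necessary, a ladder of length $h(m+n-2)$. ∎

The slopes of $\Phi$ are the lengths of the paths used by the successive shortest path algorithm. For uncapacitated problems with $n$ sources and $n$ sinks, the largest possible number of different lengths is therefore exactly $2^n+2^{n-1}-2$. This exceeds Zadeh's count $2^n+2^{n-2}-2$ by a factor which tends to $6/5$.

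## 7. Longest runs and the simplex algorithm

For $d=1$ the run of Theorem 5.4 starts at a vertex and follows edges. Since its minimal coverings are unique, it is also the run of the simplex version of the method described in [11, Section 6]. We finally show that, on square problems, the worst case can be reached only along edges.

**Theorem 7.1.** *Let $C$ be a non-isolated $n\times n$ matrix, and let the run follow a linear rule. If some step crosses a face of dimension $d\ge2$, then*

$$s\le3\cdot2^{n-2}-2-2^{d-2}.$$

*In particular, every run of the largest possible length moves along edges only.*

**Proof.** If $|K_s|+|L_s|\ge5$, Theorem 4.1 gives $s\le h(2n-5)=2^{n-1}-2$. This suffices, since $d\le n-1$. By Lemma 3.3 we may therefore assume that $K_s$ and $L_s$ each consist of one row and one column.

Among the sets $K_l$ with exactly one column, let $e$ be the largest number of rows. Among the sets $L_l$ with exactly one row, let $f$ be the largest number of columns. Let step $k$ cross the face in question. Let $G_k$ have $\sigma$ components in $S_k$ and $\sigma'$ components in $T_k$, so that $\sigma+\sigma'=d+1$. We claim that

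$$|S_1|\ge e+2\sigma-1. \tag{7.1}$$

Let $K_l$ have $e$ rows and one column. For $\sigma=1$ the claim follows from $K_l\subseteq S_1$. For $\sigma\ge2$ the set $K_k$ has at least two columns, so $k<l$ and $K_l\subseteq K_k$. Every row of $K_l$ has a zero in $C$. By Lemma 3.2(a) this zero lies in the column of $K_l$ and is an edge of $G_k$. So $K_l$ lies in one component of $G_k$. By Lemma 3.3 each of the other $\sigma-1$ components in $S_k$ contributes two further lines to $K_k\subseteq S_1$. This proves (7.1).

In the same way $|T_1|\ge f+2\sigma'-1$. Adding the two inequalities gives $e+f\le2n-2d$. After a transposition we may assume $e\le n-d$.

Form the words (4.2) with respect to the last step, so that $p_0=q_0=1$. If $\omega_l$ begins with $0^e$, then $K_l$ has more than $e$ rows, and hence at least two columns. By Lemma 3.4 we have $|B_1(l)|\ge2$, and in the case of equality all later layers are empty. Consequently no word $0^ey$ occurs in which $y$ consists of zeros only, or in which the first 1 of $y$ is immediately followed by a 0.

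There is one such $y$ of length 0, and there are $2^{\nu-1}$ of each length $\nu\ge1$. Those of length at most $d-2$ give $2^{d-2}$ missing words, all of length at most $n-2$. The bound $h(2n-4)=3\cdot2^{n-2}-2$ in Theorem 4.1 allows one step for every word of length at most $n-2$. It therefore drops by $2^{d-2}$. ∎

Under the assumptions of Theorem 7.1, crossing a higher-dimensional face thus always keeps a run below the worst case. By Theorem 5.4 it does not prevent exponentially long runs as long as $n-d$ is proportional to $n$. For the values of $m$, $n$ and $d$ not covered by Theorem 5.5, the exact bound remains open.
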